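\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{\mathcal{T}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\bb{\mathbf{b}}
\def\Xh{\widehat X}
\def\Fh{\widehat F}
\def\at{\widetilde{\alpha}}
\def\ab{\bar{\alpha}}
\def\ac{\check{\alpha}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{Optimal Recovery Rates for Dual-sparse Randomized Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a regularized linear classifier with $s$ support vectors among $n$ examples can be recovered after its features are randomly reduced to $m$ dimensions. The known bounds on the squared relative error scale either as $\kappa s\log n/m$, where $\kappa$ is a condition number, or as the effective dimension of the whole data set divided by $m$. We replace both numerators by the \emph{sparse effective dimension}, the largest effective dimension of any $s\log(en/s)$ examples. Up to a constant it never exceeds either earlier quantity, and it can be polynomially smaller than both. The $\ell_1$-regularized reduced dual problem attains the new rate unless the sparse effective dimension exceeds half of its largest possible value. A cardinality-constrained problem covers the remaining case, and it recovers the primal solution for every convex loss with no eigenvalue condition. Lower bounds against all oblivious reductions and all recovery rules show that the rate is tight up to one logarithm for every data geometry, and that the worst-case rate is exactly of order $\min\{1,\kappa\}\,s\log(en/s)/m$. We also show that reusing one reduction gives linear convergence to the exact solution.
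\end{abstract}

\section{Introduction}
Randomized feature reduction makes a high-dimensional classification problem cheap to store and to solve. Its output lives in the reduced space, whereas feature selection and model interpretation need weights for the original features. \citet{zhang13} obtained such weights by combining the original examples with the dual solution of the reduced problem. The question is then how large the reduced dimension $m$ has to be.

Two kinds of answers are known. The first is spectral: $m$ should exceed the rank or the effective dimension of the whole data set \citep{zhang13}. This line was refined for quadratic problems by \citet{wang17}, \citet{chowdhury18}, \citet{kacham22} and \citet{hu26}, and for data-dependent reductions by \citet{lacotte22}. The second uses the number $s$ of support vectors. \citet{yang15} introduced dual-sparse regularized randomized reduction (\textbf{DSRR}). For smooth losses they proved a squared relative dual error of order $\kappa s\log n/m$, with $\kappa$ defined in Section~\ref{sec:pre}. Their primal bound has an additional restricted eigenvalue factor, and their result for non-smooth losses needs a restricted eigenvalue condition. \citet{zhang16} extended the approach to sparse primal solutions. To our knowledge the bound of \citet{yang15} is still the best one in its setting. It gains nothing from correlations among the examples, and the spectral bounds gain nothing from sparsity.

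\textbf{Contributions.} Let $D_j$ be the largest effective dimension of any $j$ examples, and let $k=\lceil s\log(en/s)\rceil$. We show that the squared relative error, dual and primal together, can be made $O(D_k/m)$. DSRR itself, with a smaller regularization parameter, achieves this whenever $D_k\le k/2$, which always holds if $\kappa\le1$ (Theorem~\ref{thm:main}). A cardinality-constrained estimator achieves it otherwise and also handles non-smooth losses (Theorem~\ref{thm:any}). We prove a lower bound of order $D_s/m$ for every data geometry, and a worst-case lower bound that matches the upper bound up to a constant (Theorem~\ref{thm:lower}). Finally, a single reduction whose size does not depend on the target accuracy suffices for linear convergence (Theorem~\ref{thm:iter}).

\textbf{Novelties.} Compared with \citet{yang15}, we replace $\kappa s\log n$ by a quantity that is at most $\min\{1,\kappa\}k$ and at most the effective dimension $D_n$, and we remove the restricted eigenvalue factor from the primal bound. The lower bounds of \citet{kacham22} and the oblivious recovery lower bounds of \citet{lacotte22} concern particular estimators. Ours concern every rule that produces dual variables from the reduced data.

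The new steps are a splitting of an arbitrary data set whose cost is governed by $D_k$ (Lemma~\ref{lem:split}), and a construction that plants a hard sparse classification problem in an arbitrary data set. Several other ingredients are borrowed. Analysis by Gaussian width, iterative sketching and information-theoretic bounds for sketches appear in \citet{pw15,pw16}. Theorem~\ref{thm:any}(a) uses the standard embedding of a union of subspaces, whose optimality for sparse regression was studied by \citet{mai23}. It is known that the Lasso tolerates less regularization on correlated designs \citep{vdg13,dalalyan17} and that $\log n$ can become $\log(n/s)$ there \citep{bellec18}. Separating a low-rank part from an $\ell_1$ part is used by \citet{dalalyan17} and \citet{kelner24}. Our choice of the low-rank part follows the maximal volume principle \citep{goreinov01}, and $D_j$ is a relative of the maximal information gain of \citet{srinivas10}.

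\section{Preliminaries}\label{sec:pre}
The data are $X=(\x_1,\ldots,\x_n)\in\R^{d\times n}$ with labels $y_i\in\{\pm1\}$, and $R=\max_i\|\x_i\|_2$. For a convex loss $\ell:\R\to\R$ and $\lambda>0$, let $\w_*$ minimize $\frac1n\sum_i\ell(y_i\w^\top\x_i)+\frac\lambda2\|\w\|_2^2$. We assume $\w_*\ne0$. Write $\ell_i^*$ for the conjugate of $z\mapsto\ell(y_iz)$. Then $\w_*=\w(\alpha_*)$, where
\[
\alpha_*\in\arg\min_{\alpha\in\R^n}F(\alpha),\qquad F(\alpha)=\frac1n\sum_{i=1}^n\ell_i^*(\alpha_i)+\frac{\|X\alpha\|_2^2}{2\lambda n^2},\qquad \w(\alpha)=-\frac{X\alpha}{\lambda n}.
\]
Given a random matrix $A\in\R^{m\times d}$, let $\Fh$ be $F$ with $\Xh=AX$ in place of $X$. DSRR computes
\begin{equation}\label{eq:dsrr}
\at\in\arg\min_{\alpha\in\R^n}\ \Fh(\alpha)+\frac\tau n\|\alpha\|_1
\end{equation}
and returns $\w(\at)$. All our minimizers exist because $\ell_i^*$ is closed and grows superlinearly.

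When $\ell$ is $L$-smooth, that is, $\ell'$ is $L$-Lipschitz, it is convenient to rescale:
\[
Z=(\z_1,\ldots,\z_n)=\sqrt{\frac{L}{\lambda n}}\,X,\qquad \kappa=\max_i\|\z_i\|_2^2=\frac{LR^2}{\lambda n},\qquad B=\|Z\alpha_*\|_2=\sqrt{L\lambda n}\,\|\w_*\|_2 .
\]
We measure the dual and primal errors together by
\[
\err(\alpha)^2=\|\alpha-\alpha_*\|_2^2+\|Z(\alpha-\alpha_*)\|_2^2=\|\alpha-\alpha_*\|_2^2+B^2\,\frac{\|\w(\alpha)-\w_*\|_2^2}{\|\w_*\|_2^2},
\]
and relative errors are taken with respect to $B$. Let $\rho_s^+$ be the maximum of $\|Xh\|_2^2/n$ subject to $\|h\|_2\le1$ and $\|h\|_1\le\sqrt s$. For random projection and an $s$-sparse $\alpha_*$, \citet{yang15} prove that with probability $1-\delta$
\begin{equation}\label{eq:old}
\frac{\|\at-\alpha_*\|_2^2}{B^2}=O\Big(\frac{\kappa s\log(n/\delta)}m\Big),\qquad
\frac{\|\w(\at)-\w_*\|_2^2}{\|\w_*\|_2^2}=O\Big(\frac{L\rho^+_{16s}}\lambda\cdot\frac{\kappa s\log(n/\delta)}m\Big).
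\end{equation}

Throughout, $s\in[n]$, $\delta\in(0,1)$, and
\[
k=\lceil s\log(en/s)\rceil,\qquad \nu=\min\{1,L\rho_s^+/\lambda\}.
\]
Note that $\min\{1,\kappa\}\le\nu\le\min\{1,\kappa s\}$. Let $\zeta_s$ be the $\ell_1$ norm of $\alpha_*$ after its $s$ largest entries in magnitude are removed. We call $A$ \emph{sub-Gaussian} if the rows of $\sqrt mA$ are independent, isotropic and have sub-Gaussian norm at most $K$. Gaussian and Rademacher projections are examples. The letters $c,C$ denote positive constants that depend at most on $K$ and may change between occurrences. In a hypothesis, $C$ is sufficiently large.

\section{Sharper Guarantees for DSRR}
Our bounds depend on the data through the effective dimensions of small subsets of the examples.

\begin{definition}
For $T\subseteq[n]$ let $\Sigma_T=\sum_{i\in T}\z_i\z_i^\top$ and $D(T)=\tr\big(\Sigma_T(I+\Sigma_T)^{-1}\big)$. For an integer $j\ge1$, possibly larger than $n$, the \emph{sparse effective dimension} $D_j$ and its relaxed version $\Gamma_j$ are
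\[
D_j=\max_{|T|\le j}D(T),\qquad \Gamma_j=\inf_{i\ge j}\frac{D_i}{1-D_i/i}.
\]
\end{definition}
Thus $D_n$ is the usual effective dimension, which governs the spectral bounds.

\begin{lemma}\label{lem:basic}
We have $D_j\le j\kappa/(1+\kappa)$, $\ D_k\le\lceil k/s\rceil D_s$, and
\[
D_j\le\Gamma_j\le\min\{\kappa j,\ D_n,\ (1+\kappa)D_j\}.
\]
Moreover $\Gamma_j\le2D_j$ whenever $D_j\le j/2$.
\end{lemma}
\begin{proof}
The matrix $\Sigma_T$ has rank at most $|T|$ and trace at most $\kappa|T|$, so the first claim follows from the concavity of $x/(1+x)$. The formula $D(T)=\sum_{i\in T}\z_i^\top(I+\Sigma_T)^{-1}\z_i$ shows that $D$ is subadditive, which gives the second. Next, $D_j\le\Gamma_j$ because $D_i$ is nondecreasing in $i$. Letting $i\to\infty$ in the definition of $\Gamma_j$ gives $\Gamma_j\le D_n$, and taking $i=j$ gives the other bounds.
\end{proof}

We begin with the main result, which concerns smooth losses and the unmodified problem~\eqref{eq:dsrr}.

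\begin{thm}\label{thm:main}
Let $\ell$ be $L$-smooth and let $A$ be sub-Gaussian with $m\ge C(\Gamma_k+\log(4/\delta))$. Put
\[
\epsilon=\sqrt{\frac{\Gamma_k+\nu\log(4/\delta)}m}.
\]
With probability at least $1-\delta$, for every $\tau$ such that
\begin{equation}\label{eq:tau}
L\tau\sqrt s\ \ge\ C\epsilon B+\zeta_s/\sqrt s,
\end{equation}
the solution of \eqref{eq:dsrr} satisfies
\[
\err(\at)\le160L\tau\sqrt s,\qquad\|\at-\alpha_*\|_1\le160L\tau s,\qquad F(\at)-F(\alpha_*)\le CL\tau^2s/n .
\]
In particular, if $\alpha_*$ is $s$-sparse and \eqref{eq:tau} is an equality, then
\[
\|\at-\alpha_*\|_2\le C\epsilon B,\qquad\|\at-\alpha_*\|_1\le C\sqrt s\,\epsilon B,\qquad\|\w(\at)-\w_*\|_2\le C\sqrt\nu\,\epsilon\|\w_*\|_2 .
\]
\end{thm}

\noindent\textbf{Remark 1:} Appendix~\ref{app:main} contains the proof. By Lemma~\ref{lem:basic},
\[
m\epsilon^2\le\min\Big\{2\kappa s\log\frac{4en}{s\delta},\ D_n+\log\frac4\delta\Big\},
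\]
and $\nu\le\min\{1,L\rho^+_{16s}/\lambda\}$. So, up to constants, the theorem is at least as strong as both bounds in~\eqref{eq:old} and as the spectral rate $D_n/m$. Section~\ref{sec:app} gives data on which it is polynomially stronger than all three. The hypothesis on $m$ essentially asks that the relative error $\epsilon$ be below a constant. For smaller $m$ we make no claim beyond~\eqref{eq:old}.

\medskip\noindent\textbf{Remark 2:} Exact sparsity is not needed, since in general the theorem gives $\err(\at)\le C(\epsilon B+\zeta_s/\sqrt s)$. The quantities in~\eqref{eq:tau} need not be known either. One can solve~\eqref{eq:dsrr} on a dyadic grid of values of $\tau$ and keep the solution with the smallest $F$, whose evaluation only requires the recovered vector $\w(\at)$. Since $\err(\alpha)^2\le2nL(F(\alpha)-F(\alpha_*))$ by~\eqref{eq:gap}, the selected solution obeys the same bound on $\err$ once the grid brackets the threshold in~\eqref{eq:tau}.

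\medskip
The improvement extends to any reduction with the Johnson--Lindenstrauss property used by \citet{yang15}.

\begin{assumption}\label{ass:jl}
For every fixed $\x$ and every $\delta$, $\ \big|\|A\x\|_2^2-\|\x\|_2^2\big|\le\epsilon_{A,\delta}\|\x\|_2^2$ with probability at least $1-\delta$.
\end{assumption}

\begin{thm}\label{thm:jl}
Let $\ell$ be $L$-smooth and let $A$ satisfy Assumption~\ref{ass:jl}. Put $q=1+\lceil3600\,\Gamma_s\rceil$ and $\delta'=\frac\delta2(4n)^{-q}$. If $\epsilon_{A,\delta'}\le1/2$, then the conclusions of Theorem~\ref{thm:main} hold with $\epsilon=\sqrt{\Gamma_s}\,\epsilon_{A,\delta/(8n)}$.
\end{thm}

\noindent\textbf{Remark 3:} This is also proved in Appendix~\ref{app:main}. The corresponding relative dual error in \citet{yang15} is $\sqrt{\kappa s}\,\epsilon_{A,\delta/n}$, and that paper lists $\epsilon_{A,\delta}$ for Hadamard transforms and preconditioned hashing. When $\epsilon_{A,\delta}=O(\sqrt{\log(1/\delta)/m})$, our hypothesis reads $m\ge C((1+\Gamma_s)\log(4n)+\log(1/\delta))$.

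\medskip
We turn to losses that need not be smooth, such as the hinge loss. Here $\alpha_*$ need not be unique, so the target is $\w_*$.

\begin{thm}\label{thm:any}
Let $\ell$ be any convex loss, let $\alpha_*$ be an $s$-sparse dual solution, and let $A$ be sub-Gaussian.

\emph{(a)} Let $\ac$ minimize $\Fh(\alpha)$ subject to $\|\alpha\|_0\le s$, and put $\epsilon_0=\sqrt{(k+\log(4/\delta))/m}$. If $m\ge C(k+\log(4/\delta))$, then with probability at least $1-\delta$,
\[
\|\w(\ac)-\w_*\|_2\le C\epsilon_0\|\w_*\|_2,\qquad F(\ac)-F(\alpha_*)\le C\epsilon_0^2\lambda\|\w_*\|_2^2 .
\]
If $\ell$ is $L$-smooth, then also $\err(\ac)\le C\epsilon_0B$.

\emph{(b)} Pick any $L>0$ and use it to define $Z$, $B$, $\Gamma_k$, $\nu$ and the $\epsilon$ of Theorem~\ref{thm:main}. Let $\at$ minimize $\Fh(\alpha)+\frac\tau n\|\alpha\|_1+\frac1{2nL}\|\alpha\|_2^2$ with $L\tau\sqrt s=C(\epsilon B+\|\alpha_*\|_2)$. If $m\ge C(\Gamma_k+\log(4/\delta))$, then with probability at least $1-\delta$,
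\[
\|\w(\at)-\w_*\|_2\le C\Big(\epsilon\|\w_*\|_2+\frac{\|\alpha_*\|_2}{\sqrt{L\lambda n}}\Big).
\]
\end{thm}

\noindent\textbf{Remark 4:} See Appendix~\ref{app:any} for the proof. Neither part needs the restricted eigenvalue condition of \citet{yang15}. The relative error in (a) does not depend on $\lambda$, $R$, the loss or the spectrum of $X$, but the estimator requires a combinatorial search. The estimator in (b) is convex, and balancing its two terms over $L$ gives the slower rate $m^{-1/4}$ in the worst case.

\medskip
The two estimators together give the rate announced in the introduction.

\begin{cor}\label{cor:best}
Let $\ell$ be $L$-smooth, $\alpha_*$ be $s$-sparse, and $A$ be sub-Gaussian with $m\ge C(D_k+\log(4/\delta))$. If $D_k\le k/2$, let $\ab$ solve \eqref{eq:dsrr} with equality in \eqref{eq:tau}. Otherwise let $\ab=\ac$. With probability at least $1-\delta$,
\[
\frac{\err(\ab)^2}{B^2}\le C\,\frac{D_k+\nu\log(4/\delta)}m,\qquad\text{where } D_k\le\min\{k,\ \kappa k,\ D_n\}.
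\]
\end{cor}
\begin{proof}
In the first case $\Gamma_k\le2D_k$, and Theorem~\ref{thm:main} applies. In the second case $k<2D_k$, and Lemma~\ref{lem:basic} forces $\kappa>1$, so $\nu=1$. Now apply Theorem~\ref{thm:any}(a).
\end{proof}

We finish with lower bounds. An \emph{oblivious scheme} consists of a random matrix $A\in\R^{m\times d}$, with any distribution that does not depend on the data, and any possibly randomized rule that maps $(A,AX)$ and the labels to a vector $\ab\in\R^n$. We use the squared hinge loss $\ell(z)=\frac12\max(0,1-z)^2$ and let $1/\lambda$ be the number of examples. Then $Z=X$ and $B=\|\w_*\|_2$. Other values of $\lambda$ amount to rescaling $X$. Only the products $y_i\x_i$ matter, so we set every label to $1$.

Given $m$, we say that a finite family of data matrices \emph{forces} an event if the following holds for all sufficiently large $d$. For every oblivious scheme there are a member $X$ and a matrix $U$ with $d$ rows and orthonormal columns such that, on the data $UX$, the event has probability at least $1/4$.

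\begin{thm}\label{thm:lower}
Let $m\ge1$.

\emph{(a)} Let $Z_0$ be any matrix with $n\ge s$ columns. There is a finite family that forces
\[
\err(\ab)^2\ge c\,B^2\min\{1,\ D_s(Z_0)/m\}.
\]
Each member $X$ arises from $Z_0$ by appending the negatives of $s$ of its columns, $s$ zero columns, and then one row. Each member has a $2s$-sparse dual solution and satisfies $D_j(X)\le2D_j(Z_0)+1$ for all $j$.

\emph{(b)} Let $n\ge4s$ and $\min\{1,\kappa\}s\ge C$. There is a finite family of data sets, each with $n$ examples of squared norm at most $\kappa$ and an $s$-sparse dual solution, that forces
\[
\min\Big\{\frac{\|\ab-\alpha_*\|_2^2}{B^2},\ \frac{\|\w(\ab)-\w_*\|_2^2}{\|\w_*\|_2^2}\Big\}\ge c\min\Big\{1,\ \frac{\min\{1,\kappa\}\,s\log(en/s)}m\Big\}.
\]
\end{thm}

\noindent\textbf{Remark 5:} The proof is in Appendix~\ref{app:lower}. Fix $\delta$. Part (b) matches Corollary~\ref{cor:best} up to a constant, for the dual and the primal error separately. In particular DSRR is minimax optimal when $\kappa\le1$. For $\kappa>1$, the squared dual error in~\eqref{eq:old} exceeds the optimum by a factor of order at least $\kappa$. By part (a) and Lemma~\ref{lem:basic}, Corollary~\ref{cor:best} is tight up to $O(\log(en/s))$ around every $Z_0$ with $D_s(Z_0)\ge1$. Within each family $B$ varies by less than a factor of $2$, so the lower bounds also apply to schemes tuned with the size of $B$. They do not apply to data-dependent reductions.

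\section{Analysis}
The reduction perturbs the dual problem through
\[
\Xi=Z^\top(A^\top A-I)Z\qquad\text{and}\qquad\Delta=\Xi\alpha_* .
\]
\citet{yang15} estimate $\Delta^\top h$ by $\|\Delta\|_\infty\|h\|_1$. We measure $h$ in the norm
\[
N(h)=\max\Big\{\big(\|h\|_2^2+\|Zh\|_2^2\big)^{1/2},\ \|h\|_1/\sqrt s\Big\},
\]
so that the quadratic term of the dual objective absorbs the part of $\Delta$ shared by many examples. By the definition of $\nu$, we have $\|Zh\|_2\le\sqrt\nu N(h)$.

\subsection{Splitting the data}
The next lemma uses fewer than $j$ examples to explain all the others up to a small residual. Write $\mu_j=D_j/(j-D_j)$, so that $D_j\le j\mu_j$ and $\Gamma_k=\inf_{j\ge k}j\mu_j$.

\begin{lemma}\label{lem:split}
For every $j\ge1$ there are a set $T\subseteq[n]$ and a symmetric matrix $P$ of rank at most $n$ such that the residuals $\bb_i=(I-P)\z_i$ satisfy
\[
\|P\|_F^2+\sum_{i\in T}\|\bb_i\|_2^2\le D_j,\qquad \|\bb_i\|_2^2\le\mu_j\quad\text{for all } i\notin T.
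\]
\end{lemma}
\begin{proof}
If $j>n$, take $T=[n]$. Otherwise let $T$ maximize $\det(I+\Sigma_T)$ among the sets of size $j-1$. Put $M=(I+\Sigma_T)^{-1}$ and $P=I-M=\Sigma_TM$. Then
\[
\|P\|_F^2+\sum_{i\in T}\|M\z_i\|_2^2=\tr\big((\Sigma_T^2+\Sigma_T)M^2\big)=D(T)\le D_j .
\]
Fix $i\notin T$. Let $V=T\cup\{i\}$, and for $a\in V$ put $t_a=\z_a^\top(I+\Sigma_V)^{-1}\z_a$. The matrix determinant lemma gives
\[
\det(I+\Sigma_{V\setminus\{a\}})=(1-t_a)\det(I+\Sigma_V).
\]
By the choice of $T$ this is largest at $a=i$. Hence $t_i\le\frac1j\sum_{a\in V}t_a=D(V)/j\le D_j/j$. Using $M^2\preceq M$ and the Sherman--Morrison formula,
\[
\|\bb_i\|_2^2\le\z_i^\top M\z_i=\frac{t_i}{1-t_i}\le\mu_j.\qedhere
\]
\end{proof}

The set $T$ is used only in the analysis, through the identity
\begin{equation}\label{eq:split}
Zh=PZh+\sum_{i\in T}h_i\bb_i+\sum_{i\notin T}h_i\bb_i .
\end{equation}

\subsection{Bounding $\Delta$ and $\Xi$}
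\textbf{Random Projection.} Let $\omega(\T)=\E\sup_{u\in\T}g^\top u$, with $g$ standard Gaussian, be the Gaussian width of $\T$. We use the matrix deviation inequality.

\begin{lemma}[\citealp{liaw17}]\label{lem:dev}
Let $A$ be sub-Gaussian, let $\T\subset\R^d$ be bounded with $0\in\T$, and let $t\ge1$. With probability at least $1-2e^{-t}$,
\[
\sup_{u\in\T}\big|\|Au\|_2-\|u\|_2\big|\le\frac C{\sqrt m}\Big(\omega(\T)+\sqrt t\,\sup_{u\in\T}\|u\|_2\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:subg}
Let $A$ be sub-Gaussian, $m\ge\Gamma_k+\log(4/\delta)$, and $\epsilon$ as in Theorem~\ref{thm:main}. There is a constant $C_0$, depending only on $K$, such that with probability at least $1-\delta$, for all $h,h'\in\R^n$,
\[
|\Delta^\top h|\le C_0\epsilon B\,N(h),\qquad|h^\top\Xi h'|\le C_0\epsilon\,N(h)N(h').
\]
\end{lemma}
\begin{proof}
Let $\T=\{Zh:N(h)\le1\}$. We first show that $\omega(\T)\le3\sqrt{\Gamma_k}$. Fix $j\ge k$, apply Lemma~\ref{lem:split}, and put $x=\sqrt{2\mu_j\log(en/s)}$. For $i\notin T$ use $|g^\top\bb_i|\le x+(|g^\top\bb_i|-x)_+$. Then~\eqref{eq:split} and the Cauchy--Schwarz inequality give, whenever $N(h)\le1$,
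\[
g^\top Zh\le x\sqrt s+\Big(\|Pg\|_2^2+\sum_{i\in T}(g^\top\bb_i)^2+\sum_{i\notin T}(|g^\top\bb_i|-x)_+^2\Big)^{1/2}.
\]
A centered Gaussian $\xi$ of variance at most $\mu_j$ has $\E(|\xi|-x)_+^2\le\mu_je^{-x^2/(2\mu_j)}\le\mu_js/n$. By Jensen's inequality,
\[
\omega(\T)\le\sqrt{2k\mu_j}+\sqrt{D_j+s\mu_j}\le3\sqrt{j\mu_j}.
\]
Taking the infimum over $j\ge k$ proves the claim.

Now put $t=\log(4/\delta)\le m$, $\ a=\max\{\sqrt\nu,\epsilon\}\le1$ and $v=Z\alpha_*/B$. The set $\T'=\T+\T+\{0,av\}$ has width at most $6\sqrt{\Gamma_k}+a$ and radius at most $3a$. Since $a\sqrt{t/m}\le\epsilon$, Lemma~\ref{lem:dev} shows that with probability at least $1-\delta$ we have $|\|Au\|_2-\|u\|_2|\le C\epsilon$ on $\T'$. Consequently
\[
|u^\top(A^\top A-I)u|\le Ca\epsilon\qquad\text{for all }u\in\T'.
\]
For $u,u'\in\T$, the vectors $u\pm u'$ and $av\pm u$ lie in $\T'$. Polarization yields $|u^\top(A^\top A-I)u'|\le C\epsilon$ and $|v^\top(A^\top A-I)u|\le C\epsilon$. The lemma follows by homogeneity.
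\end{proof}

\noindent\textbf{Other Reductions.} Under Assumption~\ref{ass:jl} alone we use Maurey's sampling argument, in the manner of \citet{oliveira16}.

\begin{lemma}\label{lem:jl}
With the hypotheses and the $\epsilon$ of Theorem~\ref{thm:jl}, with probability at least $1-\delta$, for all $h\in\R^n$,
\[
|\Delta^\top h|\le3\epsilon B\,N(h),\qquad\|AZh\|_2^2\ge\tfrac12\|Zh\|_2^2-\tfrac1{400}N(h)^2 .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:split} with some $j\ge s$ such that $j\mu_j\le2\Gamma_s$. Let $\mathcal A$ consist of an orthonormal eigenbasis of the range of $P$ and the normalized nonzero residuals $\bb_i$, so $|\mathcal A|\le2n$. By~\eqref{eq:split}, $Zh$ is a linear combination of $\mathcal A$ whose coefficients have $\ell_1$ norm
\[
W\le\|P\|_F\|Zh\|_2+\sum_{i\in T}|h_i|\|\bb_i\|_2+\sqrt{\mu_j}\|h\|_1\le\big(\sqrt{D_j}+\sqrt{s\mu_j}\big)N(h)\le3\sqrt{\Gamma_s}\,N(h).
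\]
Let $v=Z\alpha_*/B$. Apply Assumption~\ref{ass:jl} to the at most $4n$ vectors $v\pm a$ with $a\in\mathcal A$, and polarize. With probability at least $1-\delta/2$ we get $|v^\top(A^\top A-I)a|\le\epsilon_{A,\delta/(8n)}$ for all $a\in\mathcal A$. This gives the first bound.

Let $Q(u)=\|Au\|_2^2-\frac12\|u\|_2^2$. There are at most $(4n)^q$ averages of $q$ elements of $\pm\mathcal A$, with repetition allowed. With probability at least $1-\delta/2$, all of them satisfy $0\le Q(u)\le\|u\|_2^2$. Fix such an $A$. Write $Zh=W\,\E a$ for a random element $a$ of $\pm\mathcal A$, and let $\bar a$ be the average of $q$ independent copies of $a$. Then
\[
0\le\E Q(\bar a)=\frac{q-1}qQ(\E a)+\frac1q\E Q(a)\le\frac{q-1}qQ(\E a)+\frac1q .
\]
Therefore $Q(Zh)\ge-W^2/(q-1)\ge-N(h)^2/400$.
\end{proof}

\section{A Case Study and an Application}\label{sec:app}
Both parts of this section are analytical. We report no experiments.

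\medskip\noindent\textbf{A case study with power-law features.} Let $H$ be an $n\times n$ Hadamard matrix with entries $\pm1$, and let the $l$-th feature of $\z_i$ be $H_{li}/l$. Then $1\le\kappa\le2$ and $ZZ^\top=n\operatorname{diag}(l^{-2})$, so $D_n=\sum_{l\le n}n/(n+l^2)=\Theta(\sqrt n)$. For $|T|\le j$ we have $[(I+\Sigma_T)^{-1}]_{ll}\ge1/[I+\Sigma_T]_{ll}\ge l^2/(j+l^2)$. Hence
\[
D_j\le\sum_{l\ge1}\frac j{j+l^2}\le\frac\pi2\sqrt j\qquad\text{and}\qquad\Gamma_k\le5\sqrt k .
\]
Take $s=\sqrt n$ and ask for a small constant relative error. The dual bound in~\eqref{eq:old} requires $m$ of order $\sqrt n\log n$. The primal bound requires order $n\log n$, because the first feature makes $L\rho_s^+/\lambda\ge s$. The spectral rate $D_n/m$ requires order $\sqrt n$. So does the bound for data-dependent reductions in \citet[Theorem~2]{lacotte22}, which needs the $(m/2+1)$-th singular value of $Z$ to be $O(1)$. Theorem~\ref{thm:main} requires only
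\[
m=O\big(n^{1/4}\sqrt{\log n}\big).
\]
Sparse dual solutions do occur with this geometry. Theorem~\ref{thm:lower}(a) with $Z_0=Z$ provides instances with at most $2s$ support vectors, on which our requirement keeps this order and the others do not decrease.

\medskip\noindent\textbf{Distributed learning with few communications.} \citet{yang15} observed empirically that, after DSRR, one or two exchanges of $d$-dimensional vectors nearly reach the accuracy of full training. We prove a guarantee of this kind for a related procedure. It is a dual-sparse version of the iterative schemes of \citet{zhang13} and \citet{pw16}. Start from $\alpha^0=0$ and compute
\begin{equation}\label{eq:iter}
\alpha^t=\arg\min_\alpha\ \frac1n\sum_{i=1}^n\Big(\ell_i^*(\alpha_i)-\alpha_i\,\x_i^\top\w(\alpha^{t-1})\Big)+\frac{\|\Xh(\alpha-\alpha^{t-1})\|_2^2}{2\lambda n^2}+\frac{\tau_t}n\|\alpha\|_1 .
\end{equation}
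The first step is~\eqref{eq:dsrr}. Every step uses the same $\Xh$. When the examples are spread over several machines, the only $d$-dimensional vector that step $t$ has to aggregate and share is $\w(\alpha^{t-1})$.

\begin{thm}\label{thm:iter}
In the setting of Theorem~\ref{thm:main}, let $\alpha_*$ be $s$-sparse, let $\tau_1$ satisfy~\eqref{eq:tau}, and let $\tau_t=\eta^{t-1}\tau_1$ with $\eta\ge C\epsilon$. With probability at least $1-\delta$,
\[
\err(\alpha^t)\le160\,\eta^{t-1}L\tau_1\sqrt s\qquad\text{for all }t\ge1 .
\]
With the smallest admissible $\tau_1$ and $\eta$, this gives $\|\w(\alpha^t)-\w_*\|_2\le(C\epsilon)^t\|\w_*\|_2$.
\end{thm}

\noindent\textbf{Remark 6:} The proof is in Appendix~\ref{app:iter}. With $m=O(\Gamma_k+\log(4/\delta))$ one may take $\eta=1/2$, so the error bound halves with each high-dimensional exchange.

\section{Conclusions}
The accuracy of recovery from randomly reduced features is governed by the effective dimension of small subsets of the examples. This improves the dual-sparse and the spectral guarantees at once. The resulting rate is optimal up to a constant in the worst case, and up to $\log(en/s)$ around every data geometry. We have not optimized the constants. We also do not know whether the optimal rate can be reached in polynomial time when $\Gamma_k\gg D_k$, which requires both $\kappa\gg1$ and $D_k$ close to $k$. There is evidence that an analogous gap in sparse regression is inherent \citep{kelner24}.

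\appendix
\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:jl}}\label{app:main}
Let $f(\alpha)=L\sum_i\ell_i^*(\alpha_i)$, so that $nLF(\alpha)=f(\alpha)+\frac12\|Z\alpha\|_2^2$. Define
\[
G(h)=f(\alpha_*+h)-f(\alpha_*)+(Z\alpha_*)^\top Zh .
\]
Optimality of $\alpha_*$ means $-Z^\top Z\alpha_*\in\partial f(\alpha_*)$, so $G\ge0$. If $\ell$ is $L$-smooth, then $f$ is $1$-strongly convex and $G(h)\ge\frac12\|h\|_2^2$. Expanding the squares gives
\begin{align}
nL\big(F(\alpha_*+h)-F(\alpha_*)\big)&=G(h)+\tfrac12\|Zh\|_2^2,\label{eq:gap}\\
nL\big(\Fh(\alpha_*+h)-\Fh(\alpha_*)\big)&=G(h)+\tfrac12\|AZh\|_2^2+\Delta^\top h.\label{eq:hgap}
\end{align}

\begin{lemma}\label{lem:det}
Let $r>0$ and $\zeta_s\le r\sqrt s$. Suppose that $h\in\R^n$ and a number $G\ge\frac12\|h\|_2^2$ satisfy
\begin{gather}
G+\tfrac12\|AZh\|_2^2+\frac r{\sqrt s}\big(\|\alpha_*+h\|_1-\|\alpha_*\|_1\big)\le\frac r2N(h),\label{eq:h1}\\
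\|AZh\|_2^2\ge\tfrac12\|Zh\|_2^2-\tfrac1{400}N(h)^2.\label{eq:h2}
\end{gather}
Then $N(h)\le160r$ and $G\le80r^2$.
\end{lemma}
\begin{proof}
Put $a=(\|h\|_2^2+\|Zh\|_2^2)^{1/2}$ and $b=\|h\|_1/\sqrt s$, so $N(h)=\max\{a,b\}\le a+b$. Let $S$ index the $s$ largest entries of $\alpha_*$ in magnitude. By the triangle inequality,
\[
\|\alpha_*+h\|_1-\|\alpha_*\|_1\ge\|h\|_1-2\|h_S\|_1-2\zeta_s\ge\sqrt s\,(b-2a-2r).
\]
Substituting this into~\eqref{eq:h1} gives
\begin{equation}\label{eq:key}
G+\tfrac12\|AZh\|_2^2+\tfrac12rb\le\tfrac52ra+2r^2 .
\end{equation}
Hence $b\le5a+4r$, and so $N(h)\le5a+4r$. If $a\ge r$, then $N(h)\le9a$, and \eqref{eq:h2} and \eqref{eq:key} give
\[
\Big(\frac14-\frac{81}{800}\Big)a^2\le\frac92ra .
\]
So $a\le31r$ in every case. Thus $N(h)\le160r$, and~\eqref{eq:key} gives $G\le80r^2$.
\end{proof}

Let $h=\at-\alpha_*$ and $r=L\tau\sqrt s$. For Theorem~\ref{thm:main}, work on the event of Lemma~\ref{lem:subg}. The hypothesis on $m$ makes $C_0\epsilon\le1/400$, which gives~\eqref{eq:h2}. For Theorem~\ref{thm:jl}, work on the event of Lemma~\ref{lem:jl}, which contains~\eqref{eq:h2}. Neither event depends on $\tau$.

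In both cases~\eqref{eq:tau} ensures $|\Delta^\top h|\le\frac r2N(h)$ and $\zeta_s\le r\sqrt s$. The objective in~\eqref{eq:dsrr} is no larger at $\at$ than at $\alpha_*$. By~\eqref{eq:hgap}, this gives~\eqref{eq:h1} with $G=G(h)$. Lemma~\ref{lem:det} now yields $N(h)\le160r$, which is the pair of bounds on $\err(\at)$ and $\|h\|_1$. The bound on $F$ follows from~\eqref{eq:gap} and $G(h)\le80r^2$. Finally,
\[
\frac{\|\w(\at)-\w_*\|_2}{\|\w_*\|_2}=\frac{\|Zh\|_2}B\le\frac{\sqrt\nu\,N(h)}B ,
\]
which gives the primal bound. \qed

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}
The identities \eqref{eq:gap} and \eqref{eq:hgap} and the inequality $G\ge0$ hold for every convex loss and every $L>0$.

(a) Let $S$ be the support of $\alpha_*$. Consider the subspaces spanned by $\{\z_i:i\in S\cup S'\}$ with $|S'|=s$. There are at most $\binom ns\le e^k$ of them, and the unit ball of each has width at most $\sqrt{2s}$. Apply Lemma~\ref{lem:dev} to each ball with $t=k+\log(4/\delta)$, take a union bound, and polarize. With probability at least $1-\delta$,
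\[
|u^\top(A^\top A-I)u'|\le C\epsilon_0\|u\|_2\|u'\|_2
\]
whenever $u$ and $u'$ lie in a common subspace of the collection. The hypothesis on $m$ makes $C\epsilon_0\le\frac12$.

For $h=\ac-\alpha_*$, the vectors $Zh$ and $Z\alpha_*$ lie in such a subspace. Since $\Fh(\ac)\le\Fh(\alpha_*)$, \eqref{eq:hgap} gives
\[
G(h)+\tfrac14\|Zh\|_2^2\le C\epsilon_0B\|Zh\|_2 .
\]
Hence $\|Zh\|_2\le C\epsilon_0B$ and $G(h)\le C\epsilon_0^2B^2$. The claims follow from~\eqref{eq:gap} and, for smooth losses, from $G(h)\ge\frac12\|h\|_2^2$.

(b) Let $h=\at-\alpha_*$ and $r=L\tau\sqrt s$. The quadratic regularizer adds $\frac12\|h\|_2^2+\alpha_*^\top h$ to the right side of~\eqref{eq:hgap}. On the event of Lemma~\ref{lem:subg}, \eqref{eq:h2} holds as before, and
\[
|(\Delta+\alpha_*)^\top h|\le(C_0\epsilon B+\|\alpha_*\|_2)N(h)\le\frac r2N(h).
\]
So Lemma~\ref{lem:det} applies with $G=G(h)+\frac12\|h\|_2^2$ and gives $\|Zh\|_2\le160r$. Divide by $\sqrt{L\lambda n}$. \qed

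\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Both families have the form
\[
X_{g,\rho}=\begin{pmatrix}I&0\\ \rho g^\top&\rho\end{pmatrix}\begin{pmatrix}Z_1\\ \theta^\top\end{pmatrix}=\begin{pmatrix}Z_1\\ \rho(\theta+Z_1^\top g)^\top\end{pmatrix}.
\]
The matrix $Z_1$, which has $p$ rows, and the vector $\theta$ are fixed. The parameters $g\in\R^p$ and $\rho>0$ vary. Below, $c_0>0$ is a sufficiently small absolute constant.

\paragraph{The dual solution.} For our loss, $\alpha_*=-\beta$ if and only if $\beta=(\mathbf1-X^\top X\beta)_+$. Suppose that
\begin{equation}\label{eq:kkt}
\beta=\big(\mathbf1-\theta-Z_1^\top(Z_1\beta+g)\big)_+\qquad\text{and}\qquad\rho^{-2}=\theta^\top\beta+g^\top Z_1\beta .
\end{equation}
Then $X_{g,\rho}\beta=(Z_1\beta,1/\rho)$ and $X_{g,\rho}^\top X_{g,\rho}\beta=\theta+Z_1^\top(Z_1\beta+g)$. So $\alpha_*=-\beta$ and $B^2=\|Z_1\beta\|_2^2+\rho^{-2}$. Moreover, every estimate $\ab=-\bar\beta$ satisfies
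\begin{equation}\label{eq:primal}
\|\w(\ab)-\w_*\|_2\ge\|Z_1(\bar\beta-\beta)\|_2 .
\end{equation}

\paragraph{Reduction to Gaussian observations.} We use a random rotation, as do \citet{kacham22}. Let $U\in\R^{d\times(p+1)}$ be uniformly distributed among the matrices with orthonormal columns. Replacing $X$ by $UX$ changes neither $\alpha_*$, nor $B$, nor the errors of a given $\ab$.

Write $A=A_1A_0$, where $A_0$ has $m$ orthonormal rows. The matrix $W=\sqrt d\,A_0U$ is independent of $A$. It is distributed as $\sqrt d$ times an $m\times(p+1)$ corner of a Haar orthogonal matrix. For fixed $m$ and $p$, this law converges in total variation, as $d\to\infty$, to that of a matrix with independent standard Gaussian entries \citep{diaconis92}. The scheme sees only a function of $A$ and $WX$. For large $d$ we may therefore take $W$ to be Gaussian, at a cost of $0.05$ in probability.

Each row of $WX_{g,\rho}$ is then a fixed linear function of $(\xi+\rho\xi_0g,\ \rho\xi_0)$, where $(\xi,\xi_0)$ is standard Gaussian in $\R^{p+1}$. By data processing and the chain rule, the Kullback--Leibler divergence between the observations under $(g,\rho)$ and $(g',\rho')$ is at most
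\begin{equation}\label{eq:kl}
\frac m2\Big(\rho^2\|g-g'\|_2^2+\frac{\rho^2}{\rho'^2}-1-\log\frac{\rho^2}{\rho'^2}\Big).
\end{equation}
It suffices to show that, in the Gaussian model with a uniformly random member, the stated event has probability at least $0.3$. Averaging then provides a member and a matrix $U$ for which the probability is at least $1/4$. We use the methods of Assouad and Fano \citep{tsybakov09}.

\paragraph{Part (a).} Let $D=D_s(Z_0)$, which we may assume is positive. Since $D(T)=\tr(I-(I+\Sigma_T)^{-1})$ is monotone in $T$, the value $D$ is attained at a set $T$ of size exactly $s$. Let $Y$ consist of the columns of $Z_0$ in $T$ and $Y'$ of the others. Write $YY^\top=\sum_l\sigma_le_le_l^\top$ with $\sigma_l>0$ and orthonormal $e_l$. Put
\[
Z_1=(Y,\ -Y,\ 0_{p\times s},\ Y'),\qquad\theta=(\mathbf1,\ \mathbf1,\ \tfrac12\mathbf1,\ \Theta\mathbf1),\qquad\gamma^2=\frac{c_0s}{\max\{m,D\}} .
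\]
For each sign vector $\chi$ let
\[
g=\gamma\sum_l\chi_le_l,\qquad u=-Y^\top(I+YY^\top)^{-1}g,\qquad\beta=\big(u_+,\ (-u)_+,\ \tfrac12\mathbf1,\ 0\big).
\]
Then $Z_1\beta=Yu$ and $u=-Y^\top(Yu+g)$. So the first equation in~\eqref{eq:kkt} holds for every $\chi$ once the scalar $\Theta$ is large enough, and $\beta$ is $2s$-sparse. Also
\[
(u,Yu)=\gamma\sum_l\chi_l\phi_l,\qquad\phi_l=-\frac{(Y^\top e_l,\ \sigma_le_l)}{1+\sigma_l}.
\]
The $\phi_l$ are orthogonal with $\|\phi_l\|_2^2=\sigma_l/(1+\sigma_l)$. Thus
\[
\|u\|_2^2+\|Yu\|_2^2=-g^\top Yu=\gamma^2D\le c_0s,\qquad \|u\|_1\le\sqrt{c_0}\,s.
\]
Define $\rho$ by the second equation in~\eqref{eq:kkt}, that is, $\rho^{-2}=s/4+\|u\|_1-\gamma^2D$. Both $\rho^{-2}$ and $B^2$ then lie in $[s/5,s/2]$.

Suppose that $\chi$ and $\chi'$ differ in one sign. Then $\|g-g'\|_2=2\gamma$ and $\|u-u'\|_2\le\gamma$, so
\[
|\rho^2/\rho'^2-1|\le\rho^2\|u-u'\|_1\le5\gamma/\sqrt s\le\tfrac12 .
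\]
Since $x-1-\log x\le(x-1)^2$ for $x\ge\frac12$, the divergence~\eqref{eq:kl} is at most $\frac m2\cdot45\gamma^2/s\le23c_0$. By Pinsker's inequality the two laws are within $0.1$ in total variation. For uniform $\chi$, every guess of a single sign therefore errs with probability at least $0.45$.

Given $\bar\beta$ with blocks $\bar\beta_1,\ldots,\bar\beta_4$, put $\psi=(\bar\beta_1-\bar\beta_2,\ Z_1\bar\beta)$, and let $\bar\chi_l\in\{\pm1\}$ be the sign of $\psi^\top\phi_l$. By~\eqref{eq:primal} and orthogonality,
\[
2\err(\ab)^2\ge\|\psi-(u,Yu)\|_2^2\ge\gamma^2H,\qquad H=\sum_l\|\phi_l\|_2^2\,1\{\bar\chi_l\ne\chi_l\}.
\]
We have $0\le H\le D$ and $\E H\ge0.45D$, so $H\ge D/10$ with probability at least $0.35$. On this event
\[
\err(\ab)^2\ge\frac{\gamma^2D}{20}\ge\frac{c_0}{10}B^2\min\{1,D/m\}.
\]

It remains to bound $D_j(X)$. Up to sign, each column of $Z_0$ is used at most twice in $Z_1$, and the other columns are zero. So $D_j(Z_1)\le2D_j(Z_0)$ by subadditivity. The last row adds a rank-one positive semidefinite matrix to the Gram matrix of each subset. By eigenvalue interlacing, this raises its effective dimension by at most $1$.

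\paragraph{Part (b).} Put
\[
\bar\kappa=\min\{1,\kappa\},\quad J=\lceil2/\bar\kappa\rceil,\quad n_0=\lfloor s/2\rfloor,\quad p=\lfloor(n-n_0)/J\rfloor,\quad q=\lfloor n_0/J\rfloor .
\]
By the hypotheses, $q\ge c\bar\kappa s$ is at least a large constant, $n_0/2\le qJ\le n_0$, and $p/q\ge n/s\ge4$. Let $e_1,\ldots,e_p$ be the standard basis of $\R^p$. The $n$ columns of $Z_1$ are as follows:
\begin{itemize}
\item $J$ copies of $e_l/\sqrt J$ for each $l\le p$, with $\theta_i=1$;
\item $n_0$ zero columns with $\theta_i=\frac12$;
\item zero columns with $\theta_i=1$ in all remaining positions.
\end{itemize}
By \citet[Lemma~4.10]{massart07}, since $p\ge4q$, there is a set $\Omega\subset\{0,1\}^p$ of vectors with exactly $q$ ones, with pairwise Hamming distances at least $q/2$, and with $\log|\Omega|\ge\frac15q\log(p/q)$. For $\chi\in\Omega$ let
\[
g=-\gamma\chi,\qquad\text{where}\quad\gamma^2=c_0n_0\min\Big\{\frac1q,\ \frac{\log(p/q)}m\Big\}.
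\]
Let $\beta$ equal $\gamma\chi_l/(2\sqrt J)$ on the copies of $e_l/\sqrt J$, equal $\frac12$ on the second group, and vanish on the third. Then $Z_1\beta=\gamma\chi/2$, and~\eqref{eq:kkt} holds with
\[
\rho^{-2}=n_0/4+q\gamma\sqrt J/2-q\gamma^2/2 ,
\]
which does not depend on $\chi$. Since $q\gamma^2\le c_0n_0$ and $q\gamma\sqrt J\le\sqrt{c_0}\,n_0$, both $\rho^{-2}$ and $B^2$ lie in $[n_0/5,n_0/2]$. The vector $\beta$ has $qJ+n_0\le s$ nonzero entries. Since $\gamma^2/J\le2c_0\le1$, every example has squared norm at most $1/J+\rho^2\le\bar\kappa/2+5/n_0\le\kappa$.

For any two members, \eqref{eq:kl} is at most $5mq\gamma^2/n_0\le25c_0\log|\Omega|$. By Fano's inequality, every guess of a uniformly random $\chi\in\Omega$ errs with probability at least $1-25c_0-\log2/\log|\Omega|\ge0.9$. Distinct members satisfy
\[
\|\beta-\beta'\|_2^2=\|Z_1(\beta-\beta')\|_2^2\ge\gamma^2q/8 .
\]
Apply Fano's bound to the two guesses that round $\bar\beta$, and respectively $Z_1\bar\beta$, to the nearest member. With probability at least $0.8$ both are wrong. In that case $\|\bar\beta-\beta\|_2^2$ and $\|Z_1(\bar\beta-\beta)\|_2^2$ are both at least
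\[
\frac{\gamma^2q}{32}\ge\frac{c_0}{16}B^2\min\Big\{1,\ \frac{q\log(p/q)}m\Big\}.
\]
Together with~\eqref{eq:primal} and $q\log(p/q)\ge c\bar\kappa s\log(en/s)$, this proves (b). \qed

\section{Proof of Theorem~\ref{thm:iter}}\label{app:iter}
Work on the event of Lemma~\ref{lem:subg}, on which~\eqref{eq:h2} holds for every $h$. Put $h^t=\alpha^t-\alpha_*$ and $r_t=L\tau_t\sqrt s$. We show by induction that $N(h^t)\le160r_t$. The case $t=1$ was proved in Appendix~\ref{app:main}.

Let $t\ge2$. After multiplication by $nL$, the objective in~\eqref{eq:iter} without its $\ell_1$ term is
\[
f(\alpha)+(Z\alpha^{t-1})^\top Z\alpha+\tfrac12\|AZ(\alpha-\alpha^{t-1})\|_2^2 .
\]
Its value at $\alpha_*+h$ minus its value at $\alpha_*$ equals
\[
G(h)+\tfrac12\|AZh\|_2^2-h^\top\Xi h^{t-1}.
\]
Lemma~\ref{lem:subg} is uniform in both arguments, so it applies even though $h^{t-1}$ depends on $A$. For $\eta\ge320C_0\epsilon$, the induction hypothesis gives
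\[
|h^\top\Xi h^{t-1}|\le160C_0\epsilon\,r_{t-1}N(h)\le\frac{r_t}2N(h).
\]
By the optimality of $\alpha^t$, the vector $h^t$ therefore satisfies~\eqref{eq:h1} with $r=r_t$. Since $\zeta_s=0$, Lemma~\ref{lem:det} gives $N(h^t)\le160r_t$. The theorem follows from $\err(\alpha^t)\le N(h^t)$. \qed

\end{document}
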